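\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Fill}{\textnormal{\textsc{Fill}}}
\newcommand{\bigO}{\mathcal{O}}

\title{Analyzing the Modified Hungarian Algorithm by Merging Two Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein independence test leads to an optimal transport (OT) problem in which $m$ atoms of equal mass are sent to $n\leq m$ atoms with integer demands.
Xie, Luo and Huo showed that their modified Hungarian algorithm solves this problem exactly, for arbitrary real costs, in $\bigO(m^2n)$ operations.
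We prove their theorem by {\it induction on the number of columns}.
One column of the cost matrix is lowered until a row is tied between it and a second column.
The two columns are then replaced by their entrywise minimum, and the tied row repairs the recursive solution when they are separated again.
The argument needs no alternating tree, augmenting path or shortest-path computation, and it relies on no outside result.
For general integer marginals of total mass $M$, the same proof gives $\bigO(Mmn)$, which implies the $\bigO(M^2n)$ bound of Xie, Luo and Huo.
\end{abstract}

\section{Introduction}\label{intro}
Dependence between two random variables can be measured by the Wasserstein distance from their joint distribution to the product of their marginals.
With $n$ samples, the empirical distance is the value of an optimal transport (OT) problem between $n^2$ atoms and $n$ atoms.
This led \citet{xie} to the following special OT problem, which we scale so that each row has mass one:
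\begin{equation}\label{special}
\min_{X\geq 0}\ \sum_{i=1}^m\sum_{j=1}^n C_{ij}X_{ij}
\quad\text{subject to}\quad
\sum_{j=1}^n X_{ij}=1,\quad \sum_{i=1}^m X_{ij}=m_j\quad\text{for all } i,j.
\end{equation}
Here $C$ is a real $m\times n$ matrix, $n\leq m$, and the $m_j$ are positive integers with sum $m$.
Their main theorem (Theorem 2 of their paper) states that a modified Hungarian algorithm finds an optimal zero-one solution in $\bigO(m^2n)$ operations.
By duplicating rows, they also obtain the bound $\bigO(M^2n)$ for
\begin{equation}\label{general}
\min_{X\geq 0}\ \sum_{i=1}^m\sum_{j=1}^n C_{ij}X_{ij}
\quad\text{subject to}\quad
\sum_{j=1}^n X_{ij}=n_i,\quad \sum_{i=1}^m X_{ij}=m_j\quad\text{for all } i,j,
\end{equation}
where the $n_i$ and $m_j$ are positive integers and $\sum_i n_i=\sum_j m_j=M$.
Problem (\ref{special}) is the case $n_i=1$, $M=m$.

The usual proof of such a theorem follows four objects at once: a matching, a labeling, an alternating tree and an array of slacks.
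It must check that they remain consistent under every update.
This paper answers the following question:
\begin{center}
\textit{Can exactness and the $\bigO(m^2n)$ bound be proved by looking at only two columns at a time?}
\end{center}
They can, for the following reason.
Suppose that column $s$ needs one more row, and that a row $i$ assigned to column $t$ is tied between $s$ and $t$.
Then it is enough to find one more row for \emph{either} column: if the new row prefers $t$, row $i$ makes room by moving to $s$.
So $s$ and $t$ may be treated as one column, and we face the same task with one column fewer.

\subsection{Related work}
\subsubsection{Semi-assignment problem}
The zero-one version of (\ref{special}) is known as the semi-assignment problem.
\citet{kennington} had reached the order $\bigO(m^2n)$ with shortest augmenting paths.
The order $\bigO(Mmn)$ for (\ref{general}) also follows from the successive shortest path method \citep{tomizawa,edmondskarp}.
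For $m\gg n$, more elaborate algorithms are faster \citep{tokuyama,brenner}.
Our subject is the proof, and we claim no new running time.

\subsubsection{Proofs for the Hungarian algorithm}
The Hungarian algorithm is due to \citet{kuhn}; see also \citet{munkres}.
We borrow the device of adjusting only the columns, while each row stays on one of its minima, from \citet{dinitz}; see also \citet{hung}.
A recent concise treatment of the square case is in \citet[Chapter 1]{peyre}.
It uses an alternating tree, parent pointers and slacks.
The formal verification by \citet{abdulaziz} follows the same route and reports eight invariants for its priority-queue implementation of the path search.
Tree-based arguments of this kind and their shortest-path counterparts are the simplest earlier proofs known to us.
We compare our proof with them in Section \ref{compare}.

\subsubsection{Contraction arguments}
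The pattern of reducing costs, contracting, recursing and expanding is old.
It is the method of \citet{edmonds} for optimum branchings.
Dijkstra's algorithm has a similar description in the local ratio framework, surveyed by \citet{localratio}, and \citet{negative} give a local ratio interpretation of a known assignment algorithm.
In unweighted matching, \citet{karp} merge the two neighbors of a vertex of degree two and later match that vertex to whichever neighbor is left over.
Our tied row plays the part of that vertex.
We have not seen the column-merging induction below in earlier work, but these ideas are its close relatives.

\subsection{Our contributions}
We give a self-contained proof of the main theorem of \citet{xie} that rests on one short induction, Lemma \ref{key}.
The induction shows that the procedure is well defined and correct, and its depth gives the running time.
It treats problems (\ref{special}) and (\ref{general}) together, with no assumption on the signs of the costs or on ties.
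We also check that the recursion implements the modified Hungarian algorithm, so that the theorem is recovered for that particular algorithm.

\subsection{Organization}
Section \ref{pre} gives two definitions.
Section \ref{mod} contains the algorithm, the induction and the comparison with earlier proofs.
Section \ref{test} returns to the independence test, and Section \ref{discuss} concludes.
The Appendix contains the standard optimality calculation and the translation into the language of labelings.

\section{Preliminaries}\label{pre}
All matrices have $m$ rows.
We write $A_j$ for column $j$ of $A$, and $e_i$ for the $i$th standard basis vector of $\mathbb{R}^m$.
Minima of vectors, and differences between a vector and a scalar, are taken entrywise.
To \emph{lower} column $j$ is to replace $A_j$ by $A_j-\delta$ for some $\delta\geq0$.
An addition, subtraction, comparison or memory access counts as one operation.

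\begin{definition}[Tight pair, load]
Let $A$ be a real matrix with row minima $u_r=\min_j A_{rj}$, and let $X$ be a nonnegative integer matrix of the same shape.
The pair $(A,X)$ is tight if $A_{rj}=u_r$ whenever $X_{rj}>0$.
The load of column $j$ is $\sum_r X_{rj}$.
\end{definition}

\begin{definition}[Merging]
To merge column $t$ into column $s$ is to replace $(A_s,X_s)$ by $(\min(A_s,A_t),\,X_s+X_t)$ and remove column $t$ from both matrices.
\end{definition}

Merging changes neither the row minima of $A$ nor the row sums of $X$.
Consequently, \emph{a pair is tight if and only if the merged pair is tight and each row uses only the cheaper of the two columns}, that is,
\begin{equation}\label{cheaper}
X_{rs}>0\ \Rightarrow\ A_{rs}\leq A_{rt},
\qquad
X_{rt}>0\ \Rightarrow\ A_{rt}\leq A_{rs}
\qquad\text{for every row } r.
\end{equation}

\section{Modified Hungarian algorithm by merging}\label{mod}
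We work with problem (\ref{general}), since the special case is no easier.

\subsection{The algorithm}
It suffices to lower columns of $C$ until some feasible $X$ uses only row minima.
This is the classical duality certificate, and its one-line proof is in the Appendix.

\begin{theorem}[Optimality criterion]\label{certificate}
Let $A$ be obtained from $C$ by lowering columns.
If $X$ is feasible for (\ref{general}) and $(A,X)$ is tight, then $X$ is optimal among all real feasible matrices.
\end{theorem}

Algorithm \ref{alg} starts with all the mass in an extra column $0$.
Each call of $\Fill(s)$ then transfers one unit of load from column $0$ to column $s$.
All ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Modified Hungarian algorithm in recursive form}\label{alg}
\DontPrintSemicolon
Set $A=C$ and $X=0$. Append a column $0$ with $A_{r0}=\min_j C_{rj}$ and $X_{r0}=n_r$ for every row $r$.\;
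While some column $s\neq0$ has load less than $m_s$, call $\Fill(s)$.\;
Output $X$ without column $0$.\;
\BlankLine
\textbf{Procedure} $\Fill(s)$\;
\textbf{1. Lower.} Among the positions $(i,t)$ with $t\neq s$ and $X_{it}>0$, choose one that minimizes $\delta=A_{is}-A_{it}$. Replace $A_s$ by $A_s-\delta$.\;
\textbf{2. Move.} If $t=0$, subtract $e_i$ from $X_0$, add $e_i$ to $X_s$, and return.\;
\textbf{3. Merge.} Save $(a,b,x,y)=(A_s,A_t,X_s,X_t)$. Merge column $t$ into column $s$ and call $\Fill(s)$. Write the resulting $(A_s,X_s)$ as $(\min(a,b)-\varepsilon,\ x+y+e_k)$.\;
\textbf{4. Split.} Reinstate column $t$, and set $(A_s,A_t)=(a-\varepsilon,\ b-\varepsilon)$ and\;
\qquad $(X_s,X_t)=\begin{cases}(x+e_k,\ y)&\text{if } a_k\leq b_k,\\ (x+e_i,\ y-e_i+e_k)&\text{if } b_k\leq a_k.\end{cases}$\;
\end{algorithm}

\begin{lemma}\label{key}
Let $(A,X)$ be any tight pair with $X_0\neq0$, and let $s\neq0$.
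Then $\Fill(s)$ terminates with a tight pair, and it changes $A$ only by lowering columns other than $0$.
It adds a standard basis vector to $X_s$, and it preserves the row sums of $X$ and the loads of all columns other than $s$ and $0$.
\end{lemma}

\begin{proof}
We use induction on the number of columns.
Step 1 has a position to choose because $X_0\neq0$, and $\delta\geq0$ by tightness.
A row minimum in column $s$ remains one when that column is lowered.
By the choice of $\delta$, so does every entry used by $X$ in another column.
Thus the pair stays tight, and now $A_{is}=A_{it}=u_i$.
If $t=0$, which is forced when there are only two columns, Step 2 does all that is claimed.

Otherwise $a_i=b_i$, $y_i\geq1$, and (\ref{cheaper}) holds.
The merged pair is tight and has one column fewer, so the lemma applies to the inner call.
In particular, its result has the form stated in Step 3, with $\varepsilon\geq0$.

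Consider the pair built in Step 4.
Its matrix $X$ is nonnegative because $y_i\geq1$.
Merging it would give back the tight pair returned by the inner call.
It also satisfies (\ref{cheaper}): the difference $A_s-A_t$ is still $a-b$, row $k$ receives its new unit in the cheaper column, and row $i$ is tied.
Hence it is tight and has the original row sums.
In both cases $X_s$ gains a standard basis vector and the load of $t$ is unchanged.
Columns $s$ and $t$ have been lowered by $\delta+\varepsilon$ and $\varepsilon$, and the induction hypothesis covers the other columns.
\end{proof}

\noindent\textbf{Example.}
Take problem (\ref{special}) with $C_1=(0,0,3)$, $C_2=(1,4,0)$, $m_1=1$ and $m_2=2$.
The first two calls may put row 1 in column 1 and row 3 in column 2, both with $\delta=0$.
The third call, $\Fill(2)$, lowers column 2 to $(0,3,-1)$, so that row $i=1$ is tied.
The merged column is $(0,0,-1)$, and it takes row $k=2$ from column $0$.
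This row prefers column 1, so row 1 moves to column 2.
The total cost is $1$, which is optimal.

\subsection{Computational complexity}\label{complexity}
The initial pair is tight, has row sums $n_r$, and has load at most $m_j$ in each column $j\neq0$.
While these properties hold and some column is short of its demand, column $0$ has positive load, because the total load is $M=\sum_j m_j$.
Lemma \ref{key} then shows that the next call preserves these properties and reduces the load of column $0$ by one.
After at most $M$ calls, every demand is met and $X_0=0$.
Removing column $0$ leaves a tight pair, so the output is optimal by Theorem \ref{certificate}.

To count operations, store the vector $u$ of row minima.
It changes only in Step 1, where it becomes $\min(u,A_s)$.
By tightness, Step 1 can find $i$ by minimizing $A_{is}-u_i$ over the rows with $X_{is}<n_i$, and can then find $t$ by scanning row $i$.
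A column is removed by marking it inactive.
Everything else in Steps 1--4 is a fixed number of passes over vectors of length $m$.
Thus one level of the recursion costs $\bigO(m+n)=\bigO(m)$.
There are at most $n$ levels, so each of the outer calls costs $\bigO(mn)$, as does the initialization.
We have proved the main theorem.

\begin{theorem}\label{main}
For every real cost matrix, Algorithm \ref{alg} finds an integer optimal solution of problem (\ref{general}) in $\bigO(Mmn)$ operations.
In particular, it finds a zero-one optimal solution of problem (\ref{special}) in $\bigO(m^2n)$ operations.
\end{theorem}

The output is integer and is optimal among real matrices, so problem (\ref{special}) and its zero-one version have the same value.
Since $m\leq M$, the theorem also contains the bound $\bigO(M^2n)$ for problem (\ref{general}).

The numbers that occur are small as well.
Let $q_j\geq0$ be the total amount by which column $j$ has been lowered, alone or as part of a merged column.
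Let $r$ be the last row to leave column $0$.
After every lowering, tightness in row $r$ gives $C_{rj}-q_j\geq A_{r0}\geq\min C$, so $q_j\leq\max C-\min C$.
Since costs are only added, subtracted and compared, the algorithm is strongly polynomial for problem (\ref{special}).

\subsection{Comparison with the modified Hungarian algorithm}\label{compare}
Theorem \ref{main} does not depend on this subsection, whose first purpose is to identify Algorithm \ref{alg} with the algorithm of \citet{xie} for problem (\ref{special}).

Their algorithm uses weights $w_{ij}=K-C_{ij}$, where $K=\max C$.
It keeps row labels $\lambda_i$ and column labels $\mu_j$, initially $\max_j w_{ij}$ and $0$.
The \emph{slack} of an edge $(i,j)$ is $\lambda_i+\mu_j-w_{ij}$.
It starts from any \emph{pseudo-matching} of zero-slack edges, meaning that each row has at most one partner and column $j$ has at most $m_j$.
A phase selects a column $s$ with fewer than $m_s$ partners and sets $S=\{s\}$.
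With $T$ denoting the set of rows matched into $S$, the phase repeats the following steps.
\begin{enumerate}[label=(\roman*)]
\item Let $\alpha$ be the least slack between a row outside $T$ and a column in $S$. Subtract $\alpha$ from the labels of $S$ and add it to the labels of $T$.
\item Choose a row $i\notin T$ with a zero-slack edge to a column $p(i)\in S$, called its parent.
\item If $i$ is matched to a column $t$, add $t$ to $S$. If $i$ is unmatched, match it to $p(i)$, move the row through which $p(i)$ entered $S$ to its own parent, and continue until a row is given to $s$. This ends the phase.
\end{enumerate}

\begin{proposition}\label{same}
Start Algorithm \ref{alg} from the same pseudo-matching, with the unmatched rows in column $0$.
With suitable choices, it reproduces any given run of the modified Hungarian algorithm, using one outer call per phase.
Conversely, if ties in Step 4 are always resolved in favor of the first case, it performs a run of that algorithm.
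\end{proposition}

The proof is a change of notation and is given in the Appendix.
Such a starting pair has the three properties used at the beginning of Section \ref{complexity}.
Hence every run of the modified Hungarian algorithm is exact, and Algorithm \ref{alg} implements that algorithm in $\bigO(m^2n)$ operations.

The difference lies in what has to be verified.
The operation count in \citet{xie} is brief because it takes the invariants of the Hungarian search as known.
A complete tree-based proof must establish each item in the left column below.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.46\textwidth}p{0.46\textwidth}}
\hline
\textbf{Tree-based proof} & \textbf{Proof by merging}\\
\hline
Updating the labels of $S$ and $T$ preserves feasibility and keeps the matched edges at zero slack. & A single column is lowered until the first tie.\\
Tree edges keep zero slack through all later updates. & There is no tree. Two columns are lowered by the same $\varepsilon$.\\
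Parent pointers trace a simple alternating path, and exchanging its edges gives the right loads. & There is no path. Step 4 is an explicit formula for two columns.\\
The slack array stays correct when labels change and when the tree grows. & There is no such array. Its role is taken by an ordinary column of the smaller instance.\\
\hline
\end{tabular}
\end{center}
A shortest-path proof replaces some of these items by the correctness of Dijkstra's algorithm and a lemma on updating potentials, and it still needs the exchange along a path.
Our proof also avoids Birkhoff's theorem and the two duplication arguments of \citet{xie}.
That last saving is not special to merging, since any primal-dual proof can state its certificate for real matrices with general marginals.

\section{Application to the independence test}\label{test}
Let $(y_1,z_1),\dots,(y_n,z_n)$ be samples in a space with metric $d$.
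Index the rows by the $n^2$ pairs $(i,j)$ and the columns by $k=1,\dots,n$, and put
\[
C_{(i,j),k}=d\big((y_i,z_j),(y_k,z_k)\big),\qquad m=n^2,\qquad m_k=n.
\]
The optimal value of (\ref{special}), divided by $n^2$, is the $1$-Wasserstein distance between the empirical joint distribution and the product of the empirical marginals.
Given $C$, Theorem \ref{main} computes it in $\bigO(n^5)$ operations, which recovers the bound of \citet{xie}.

\section{Discussion}\label{discuss}
The columns reached by a Hungarian search are always lowered together, and they can pass a unit of load back to the starting column.
For the rest of the search they therefore behave as a single column.
Making them a single column turns the search into an induction in which only two columns need attention.
Since the underlying algorithm is unchanged, we report no numerical experiments and refer to \citet{xie} for its practical behavior.
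The proof uses the fact that the entries of $X$ have no individual upper bounds.
It would be interesting to find an equally short merging argument for transport problems with such bounds.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{certificate}}
\begin{proof}
Write $A_j=C_j-q_j$. Every real feasible matrix $Y$ satisfies
\[
\sum_{i,j}C_{ij}Y_{ij}=\sum_{i,j}A_{ij}Y_{ij}+\sum_j m_jq_j\ \geq\ \sum_i n_iu_i+\sum_j m_jq_j,
\]
and tightness gives equality for $Y=X$.
\end{proof}

\subsection{Proof of Proposition \ref{same}}
\begin{proof}
Between phases, let $X$ be the incidence matrix of the pseudo-matching, with the unmatched rows in column $0$.
Each repetition of (i)--(iii) will correspond to one level of the recursion, with $S$ consisting of $s$ and the columns merged into it.
We check that, on entry to each level,
\begin{equation}\label{dictionary}
A_{rs}=\min_{j\in S}(C_{rj}+\mu_j),\qquad
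A_j=C_j+\mu_j\ \ (j\notin S\cup\{0\}),\qquad
u_r=K-\lambda_r,\qquad
T=\{r:X_{rs}=1\}.
\end{equation}
These identities hold at the first call.
They show that the slack of $(r,j)$ is $C_{rj}+\mu_j-u_r$, so the starting pair is tight.

Under (\ref{dictionary}), $A_{rs}-u_r$ is the least slack from row $r$ to $S$.
Hence $\delta=\alpha$, and the rows eligible in Step 1 are exactly those eligible in (ii).
Lowering $A_s$ corresponds to subtracting $\alpha$ from the labels of $S$.
Since the pair stays tight, this reduces $u_r$ by $\alpha$ for $r\in T$ and leaves the other row minima unchanged, which is the update of the row labels.
The chosen row is unmatched exactly when $t=0$.
Otherwise, merging corresponds to adding $t$ to $S$, and (\ref{dictionary}) holds at the next level.

In Step 4, $\varepsilon$ is the sum of the values of $\delta$ at all deeper levels.
This is the amount subtracted in the meantime from each label of $S\cup\{t\}$.
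Splitting does not change $u$.
At the end of the outer call we therefore have $A_j=C_j+\mu_j$ for all $j\neq0$ and $u_r=K-\lambda_r$ for all $r$, as the next phase requires.

It remains to compare the assignments.
Say that a call \emph{returns} row $k$ if it adds $e_k$ to $X_s$.
We choose the cases of Step 4 so that each call returns a row whose parent lies in that call's set $S$.
The deepest call does so, since it returns the unmatched row that it chose.
Now consider a call that chose $(i,t)$ and whose inner call returned $k$, so that $p(k)\in S\cup\{t\}$.
When $k$ was chosen, $p(k)$ minimized $C_{kj}+\mu_j$ over a set containing $S\cup\{t\}$.
Moreover, the labels of $S\cup\{t\}$ have changed only by a common constant since $a$ and $b$ were saved.
\begin{itemize}
\item If $p(k)\in S$, then $a_k\leq b_k$. We take the first case, which returns $k$.
\item If $p(k)=t$, then $b_k\leq a_k$. We take the second case, which gives $k$ to its parent $t$ and returns the row $i$ through which $t$ entered $S$. Here $p(i)\in S$.
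\end{itemize}
At the outermost level $S=\{s\}$, so the moves made are exactly those in (iii).

For the converse, make the same choices of $s$ and $i$ as Algorithm \ref{alg}, and in (ii) take as parent the eligible column that entered $S$ first.
Then $p(k)=t$ exactly when $b_k<a_k$, which is the stated rule for Step 4.
\end{proof}

\end{document}
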